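\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}

\title{On the Age of Information of a Network of Heterogeneous Exponential Servers: A Max-Flow Law for Lossless Source Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source sends updates to a collector through an arbitrary network of heterogeneous exponential servers. Each packet follows one route, fixed before its service begins, and is neither copied nor discarded. We determine the minimum average age of information (AoI) up to an absolute constant. Let $\Phi(x)$ be the maximum flow when each route is weighted by the probability that its service times add up to at most $x$, and let $x^*$ solve $x\Phi(x)=1$. Every stable policy has average AoI at least $x^*/2$, even with full knowledge of the queues and preemptive scheduling. Poisson arrivals with random routing and first come first serve queues achieve at most $Cx^*$. The constant $C$ given by the proof is very large, but it does not depend on the topology, the number of servers or their speeds. Routes may overlap, and packets may overtake one another. When the routes are the paths of a directed graph, suitable routing probabilities can be computed in polynomial time. For several sources sharing $n$ servers, random routing matches every achievable AoI vector within a factor $O(\log^2 n)$.
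\end{abstract}

\section{Introduction}
How to share a stream of packets among servers of different speeds is an old question in queuing control. For the average delay of two exponential servers, Lin and Kumar \cite{LinKumar} showed that the dispatcher should watch the queue and apply a threshold. Bhati, Pillai and Vaze \cite{BPV} raised the same question for the age of information (AoI) \cite{KYG}, the time elapsed since the freshest delivered packet was generated. They left state-dependent control open and studied the simplest alternative, in which a Poisson stream is split at random among parallel first come first serve (FCFS) queues. Using a Gamma approximation, they found that each server should be busy about half the time. Two questions remain. How much is lost by never looking at the queues? And which property of the servers determines the best possible AoI?

We answer both up to an absolute constant. We do so for every network of exponential servers in which the dispatcher assigns each packet to a route and no packet is copied or discarded. Parallel servers are the case where all routes have one hop.

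Networks bring three difficulties. First, routes share servers, so the AoI is no longer a minimum of independent variables as it is in \cite{BPV}. With overtaking, even the successive sojourn times of a single packet are dependent \cite{SimonFoley,WalrandVaraiya}. Second, mean delays do not determine the order of the AoI. In a complete graph on $N$ nodes with unit speed links, every route has mean delay at least one, yet the optimal AoI turns out to be of order $N^{-1/3}$. The collector is kept fresh by rare packets that are served quickly at every hop. Third, under FCFS such a packet is stopped by any ordinary packet in front of it, and a slow server can stay blocked for far longer than the AoI we aim for.

\subsection{Prior Work}
Parallel servers have been analyzed under specific policies in \cite{Kam,Doncel,BPV}. Rossi, Badia and Munari \cite{Rossi} recently revisited the two-queue formula of \cite{BPV} and also treated duplicated packets. Fidler et al.\ \cite{Fidler} observed in experiments that joining the shortest queue does little for the AoI of parallel systems.

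For FCFS networks, Koukoutsidis \cite{Kouk} considers overtake-free paths and points to overtaking as an open issue. The method of Yates \cite{Yates} applies to networks with a finite Markov description. Bedewy, Sun and Shroff \cite{Bedewy} prove optimality properties of freshest-first scheduling in multihop networks, for given generation times and with updates copied onto outgoing links. Liu, Zeng and Chen \cite{Liu} optimize multipath routing when link delays are deterministic. Randomized policies with constant factor guarantees are familiar from wireless scheduling \cite{Kadota}. We know of no such guarantee for general networks of FCFS queues.

Our function $\Phi$ is a timely throughput in the sense of \cite{Hou,Singh}. That a small AoI can coexist with large delays was emphasized in \cite{Talak}. The proofs use Kelly's product form \cite{Kelly}, the arrival theorem \cite{Sevcik} and two standard facts on Poisson processes \cite{LastPenrose}. The algorithm borrows the rounding used for restricted shortest paths \cite{Hassin}.

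\subsection{Our Contributions}
All results concern exponential servers and the stable, lossless, source-routed policies defined in Section~\ref{sec:model}.
\begin{itemize}
\item The minimum average AoI of a single source is within absolute constants of the number $x^*$ defined by the flow problem \eqref{eq:phi}. Random routing to FCFS queues attains this order (Theorem~\ref{thm:main}). Thus thresholds, feedback, timed sampling and preemption together gain at most a constant factor. This remains true under budgets on weighted sums of arrival rates, another question raised in \cite{BPV}.
\item When the routes are all the paths of a directed graph, a policy of this order can be computed in polynomial time (Theorem~\ref{thm:alg}).
\item For any number of sources, the loss is at most of order $\min(h,1+\ln n)^2$, where $n$ is the number of servers and $h$ is the largest number of hops on a route (Theorem~\ref{thm:multi}).
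\item The main tool is a bound on the AoI of a suitably loaded FCFS network that allows arbitrary overtaking (Proposition~\ref{prop:kelly}).
\end{itemize}

\section{System Model}\label{sec:model}
There are $n$ servers, with speeds $\mu_1,\dots,\mu_n>0$ and unlimited buffers. A \emph{route} is a nonempty sequence of distinct servers, and $\cP$ is any nonempty set of routes. For example, the servers may be the arcs of a directed graph, and $\cP$ the simple paths from the source to the collector. The service requirement of a packet at server $i$ is exponential with rate $\mu_i$, independently over packets and servers.

A policy decides when to generate packets, which route each one takes, and how each server divides its effort. It may use the entire past of the network, and it may idle, reorder, or preempt and resume. Let $N_P(T)$ be the number of packets generated by time $T$ that take route $P$. The policy is \emph{admissible} if the following hold.
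\begin{itemize}
\item \emph{Source routing.} The route of a packet is fixed before its service begins, and its generation time and route are independent of its own requirements.
\item \emph{No copying or discarding.} Each packet is delivered after receiving its full requirement at the servers of its route, one after another.
\item \emph{Stability.} For every server $i$,
\[
\limsup_{T\to\infty}\frac1T\sum_{P\ni i}\E N_P(T)\le\mu_i .
\]
\end{itemize}
Let $\Delta(t)$ be $t$ minus the latest generation time among the packets delivered by time $t$, with $\Delta(t)=t$ before the first delivery. The network starts empty, and the average AoI is
\[
\bar\Delta=\limsup_{T\to\infty}\frac1T\int_0^T\E\Delta(t)\,dt .
\]

A \emph{flow} is a vector $f=(f_P)\ge0$. It gives server $i$ the arrival rate $\lambda_i=\sum_{P\ni i}f_P$ and the utilization $\rho_i=\lambda_i/\mu_i$. It is \emph{feasible} if all $\rho_i\le1$. Under \emph{random routing with flow $f$}, packets are generated by a Poisson process of rate $\lambda=\sum_Pf_P$, each independently takes route $P$ with probability $f_P/\lambda$, and all servers are non-preemptive FCFS. For one-hop routes this is the scheme of \cite{BPV}.

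Let $G_P(x)$ be the probability that the requirements of a packet along $P$ add up to at most $x$. Define
\begin{equation}\label{eq:phi}
\Phi(x)=\max_{g\ \text{feasible}}\ \sum_{P\in\cP}g_P\,G_P(x).
\end{equation}
The function $x\Phi(x)$ is continuous and increases strictly from $0$ to $\infty$. Hence there is a unique $x^*$ with $x^*\Phi(x^*)=1$. Notice that no waiting time enters this definition.

\section{Average AoI in a Network of Servers}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold in every network of Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] Every admissible policy has $\bar\Delta\ge x^*/2$.
\item[(b)] Let $g$ attain $\Phi(x^*)$. There are an integer $m\ge1$ and a set $\cQ\subseteq\cP$ such that random routing with $f_P=g_P/(2m^2)$ on $\cQ$, and $f_P=0$ elsewhere, has $\bar\Delta\le Cx^*$. If no route has more than eight servers, one can take $f=g/2$.
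\end{enumerate}
\end{theorem}

For parallel servers, $g/2$ runs each server at utilization one half, close to the value found in \cite{BPV}. We begin the proof with the lower bound.

\begin{lemma}\label{lem:converse}
For every admissible policy there is a feasible flow $g$ such that, for all $x>0$,
\begin{equation}\label{eq:converse}
\bar\Delta\ge x-\frac{x^2}{2}\sum_Pg_PG_P(x).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $0<u\le x$. If $t>u$ and $\Delta(t)\le u$, then some packet generated in $[t-u,t]$ has total requirement at most $x$. One packet accounts for a set of such times $t$ of length at most $u$. By source routing,
\[
\int_0^T\Pb(\Delta(t)\le u)\,dt\le u+u\sum_P\E N_P(T)\,G_P(x).
\]
By stability, $\E N_P(T)/T$ converges to a feasible flow $g$ along some sequence $T\to\infty$. Now use $\E\Delta(t)\ge\int_0^x\Pb(\Delta(t)>u)\,du$.
\end{IEEEproof}

For the upper bound, we replace the event that a sum of requirements is small by separate events at the slow servers. Given $x>0$ and an integer $m\ge1$, put $\theta=m/x$ and call server $i$ \emph{slow} if $\mu_i<\theta$. Let $q_i=3\mu_i/(3\mu_i+\theta)$ for slow servers, and $q_i=1$ for the others. Define the \emph{length} and the \emph{gain} of a route by
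\[
\ell_P(m,x)=\sum_{i\in P}\min\Bigl(\frac1{\mu_i},\frac xm\Bigr),\qquad q_P(m,x)=\prod_{i\in P}q_i .
\]
Since $1-e^{-v}\ge v/(1+v)$, a requirement at a slow server $i$ is at most $3/\theta$ with probability at least $q_i$.

\begin{lemma}\label{lem:reduce}
Let $m(P)$ be the least $m\ge1$ with $\ell_P(m,x)\le8x$. If $\sum_Pg_PG_P(x)\ge1/x$, then for some $m$ the set $\cQ=\{P:m(P)=m\}$ satisfies
\begin{equation}\label{eq:reduce}
\sum_{P\in\cQ}g_P\,q_P(m,x)\ge\frac{(9/2)^{m-1}}{2ex}\ge\frac{m^2}{2ex}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $\sum_{m\ge1}2^{-m}=1$, some $m$ has $\sum_{P\in\cQ}g_PG_P(x)\ge2^{-m}/x$. Fix $P\in\cQ$. The quantity $\theta\ell_P(m,x)=\sum_{i\in P}\min(\theta/\mu_i,1)$ is nondecreasing in $m$. By the minimality of $m(P)$, it is therefore at least $8(m-1)$. For every server,
\[
q_i\ge\Bigl(\frac32\Bigr)^{\min(\theta/\mu_i,1)}\frac{\mu_i}{\mu_i+\theta}.
\]
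For slow servers this follows from $\mu_i<\theta$, and for the others from $1+v\ge(3/2)^v$ on $[0,1]$. The Chernoff bound gives $G_P(x)\le e^m\prod_{i\in P}\mu_i/(\mu_i+\theta)$. Hence
\[
q_P\ge e^{-m}(3/2)^{8(m-1)}G_P(x)\ge e^{-1}9^{m-1}G_P(x).
\]
Multiplying by $g_P$ and summing gives \eqref{eq:reduce}.
\end{IEEEproof}

Thus routes with a large $m(P)$ come with an exponential surplus of gain. We spend the surplus on lowering the utilization to $1/(2m^2)$, which is enough to control blocking.

\begin{prop}\label{prop:kelly}
There is an absolute constant $C$ with the following property. Let $x>0$, let $m\ge1$ be an integer, and let $f$ be a flow with $\rho_i\le1/(2m^2)$ for all $i$. Let $\cQ$ be a set of routes with $\ell_P(m,x)\le9x$ for all $P\in\cQ$, and
\[
\sum_{P\in\cQ}f_P\,q_P(m,x)\ge\frac1{32x}.
\]
Then random routing with flow $f$ has $\bar\Delta\le Cx$, even if only the packets on routes in $\cQ$ count as updates.
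\end{prop}
\begin{IEEEproof}
See Appendices~\ref{app:tools} and~\ref{app:prop}.
\end{IEEEproof}

The proof never needs the joint law of the sojourn times. A packet cannot travel faster than its own requirements allow. So the packets that could block a very slow server in the near future can be listed without solving the dynamics, and the list has a Poisson structure. Moreover, capacity prevents any one very slow server from carrying much of the gain. Together these facts show that a fixed share of the gain lies on unblocked routes with high probability. A separate argument shows that a quickly served packet meets no worse than stationary queues as long as it has not been blocked.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Part (a) is \eqref{eq:converse} at $x=x^*$. For (b), take $m$ and $\cQ$ from Lemma~\ref{lem:reduce} with $x=x^*$. The stated flow has $\rho_i\le1/(2m^2)$ and $\sum_{P\in\cQ}f_Pq_P\ge1/(4ex^*)$, so Proposition~\ref{prop:kelly} applies. If all routes have at most eight servers, then $m(P)=1$ for every $P$, so $m=1$ and $\cQ=\cP$.
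\end{IEEEproof}

Suppose that policies must also obey budgets of the form $\limsup_T\sum_Pc_P\E N_P(T)/T\le B$, with $c_P\ge0$ and $B>0$. If the constraints $\sum_Pc_Pg_P\le B$ are added to \eqref{eq:phi}, Theorem~\ref{thm:main} holds with the same proof. Indeed, the flow in Lemma~\ref{lem:converse} obeys the budgets, and $f\le g$ in part (b).

The program \eqref{eq:phi} can have exponentially many variables. Lengths and logarithms of gains are additive along a route, however, and this leads to an algorithm.

\begin{theorem}\label{thm:alg}
Let the servers be the arcs of a directed graph, with rational speeds, and let $\cP$ consist of all simple paths from the source to the collector. A flow for which random routing has $\bar\Delta\le2Cx^*$ can be computed in time polynomial in the input size.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:alg}.
\end{IEEEproof}

Finally, let finitely many sources share the servers. Source $s$ has its own collector, its own routes $\cP_s$ and its own average AoI $\bar\Delta_s$. Routes of different sources are regarded as distinct, and stability and feasibility refer to the total traffic.

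\begin{theorem}\label{thm:multi}
Let every route have at most $h$ servers, and put $M=\min(h,1+2\ln n)$. If an admissible policy achieves finite average AoIs $(a_s)$, then some random routing policy has $\bar\Delta_s\le2CM^2a_s$ for all $s$ simultaneously.
\end{theorem}
\begin{IEEEproof}
The proof of Lemma~\ref{lem:converse} gives one feasible flow $g$ for which \eqref{eq:converse} holds for each source, with the sum taken over $\cP_s$. At $x_s=2a_s$ it yields $\sum_{P\in\cP_s}g_PG_P(x_s)\ge1/x_s$. Take $m_s$ and $\cQ_s\subseteq\cP_s$ from Lemma~\ref{lem:reduce}.

We claim that $m_s\le M$. We have $m_s\le h$ because $\ell_P(h,x_s)\le x_s$. If $m_s\ge2$, each $P\in\cQ_s$ has $\ell_P(1,x_s)>8x_s$, and so contains a server with $\mu_i<n/(8x_s)$. The total flow on $\cQ_s$ is then at most $n^2/(8x_s)$. Now \eqref{eq:reduce} gives $(9/2)^{m_s-1}\le n^2$, which proves the claim.

Take $f=g/(2M^2)$. Replacing $x_s$ by $M^2x_s$ multiplies lengths by at most $M^2$ and does not decrease gains. So Proposition~\ref{prop:kelly} applies to each source with $m=m_s$, $x=M^2x_s$ and $\cQ=\cQ_s$.
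\end{IEEEproof}

\section{Examples and Numerical Study}
When all speeds are equal, $x^*$ can be expressed through hop-limited maximum flows.

\begin{cor}\label{cor:unit}
Let all $\mu_i=1$. Let $F_h$ be the largest total rate of a feasible flow on routes with at most $h$ servers, and put
\[
z=\min_{h:\,F_h>0}\ h\,F_h^{-1/(h+1)} .
\]
Then $z/8\le x^*\le2z$. Hence the minimum average AoI of a single source over admissible policies is of order $z$.
\end{cor}
\begin{IEEEproof}
Let $H_h$ be the distribution function of a sum of $h$ unit exponentials. Then $H_h(2h)\ge1/2$, and $H_h(\epsilon x)\ge\epsilon^hH_h(x)$ for $0<\epsilon\le1$. If $F_h>0$ then $F_h\ge1$. Taking $\epsilon=F_h^{-1/(h+1)}$ and $x=2h\epsilon$ gives $x\Phi(x)\ge h\ge1$, so $x^*\le2z$. Conversely, $H_h(x)\le x^h/h!$, $F_h\le(h/z)^{h+1}$ and $h^{h+1}/h!\le4^{h+1}$. Thus $x\Phi(x)\le\sum_{h\ge1}(4x/z)^{h+1}$, which equals $1/2$ at $x=z/8$.
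\end{IEEEproof}

The complete directed graph on $N$ nodes has $F_1=1$ and $F_h=N-1$ for $h\ge2$. This gives the order $N^{-1/3}$ quoted in the introduction. If all routes have $h$ unit speed hops and the maximum flow is $F$, the order is $hF^{-1/(h+1)}$, however the routes are interlaced. With $h=1$, the AoI of $n$ parallel servers keeps decreasing like $n^{-1/2}$.

The constant $C$ from our proof is far too large for numerical use. In the parallel case the actual ratio is modest. Table~\ref{tab} compares $x^*$, which solves $nx(1-e^{-x})=1$, with the average AoI of random routing plotted in \cite{BPV} at utilization about $0.53$.

\begin{table}[htbp]
\centering
\caption{Random routing versus $x^*$ for $n$ parallel unit speed servers}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n$ & 1 & 2 & 3 & 4 & 7\\ \hline
$x^*$ & 1.350 & 0.864 & 0.677 & 0.573 & 0.418\\ \hline
AoI in \cite{BPV} & 3.485 & 2.221 & 1.734 & 1.463 & 1.062\\ \hline
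Ratio & 2.58 & 2.57 & 2.56 & 2.55 & 2.54\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
For lossless source routing in any network of exponential servers, one weighted maximum flow determines the order of the best average AoI of a single source. Random routing to FCFS queues attains that order without observing the network. We have not identified the exactly optimal policy or the best constant, and we do not know whether the factor $M^2$ for several sources can be removed. Policies that discard, reroute or copy packets in transit are outside our model, and our lower bound makes no claim about them.

\begin{thebibliography}{99}
\bibitem{LinKumar} W. Lin and P. R. Kumar, ``Optimal control of a queueing system with two heterogeneous servers,'' \emph{IEEE Trans. Autom. Control}, vol. 29, 1984.
\bibitem{BPV} A. Bhati, S. R. B. Pillai and R. Vaze, ``On the age of information of a queuing system with heterogeneous servers,'' arXiv:2109.05752, 2021.
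\bibitem{KYG} S. Kaul, R. Yates and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{SimonFoley} B. Simon and R. D. Foley, ``Some results on sojourn times in acyclic Jackson networks,'' \emph{Management Science}, vol. 25, 1979.
\bibitem{WalrandVaraiya} J. Walrand and P. Varaiya, ``Sojourn times and the overtaking condition in Jacksonian networks,'' \emph{Adv. Appl. Probab.}, vol. 12, 1980.
\bibitem{Kam} C. Kam, S. Kompella, G. D. Nguyen and A. Ephremides, ``Effect of message transmission path diversity on status age,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Doncel} J. Doncel and M. Assaad, ``Age of information in a decentralized network of parallel queues with routing and packets losses,'' arXiv:2002.01696, 2020.
\bibitem{Rossi} L. Rossi, L. Badia and A. Munari, ``Age of information in queueing systems with merging server streams,'' arXiv:2610.09632, 2026.
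\bibitem{Fidler} M. Fidler, J. Champati, J. Widmer and M. Noroozi, ``Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?'' arXiv:2303.14035, 2023.
\bibitem{Kouk} I. Koukoutsidis, ``Age of information in an overtake-free network of quasi-reversible queues,'' arXiv:2005.13788, 2020.
\bibitem{Yates} R. D. Yates, ``The age of information in networks: Moments, distributions, and sampling,'' arXiv:1806.03487, 2018.
\bibitem{Bedewy} A. M. Bedewy, Y. Sun and N. B. Shroff, ``The age of information in multihop networks,'' arXiv:1712.10061, 2017.
\bibitem{Liu} Q. Liu, H. Zeng and M. Chen, ``Minimizing age-of-information with throughput requirements in multi-path network communication,'' in \emph{Proc. ACM MobiHoc}, 2019.
\bibitem{Kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, 2018.
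\bibitem{Hou} I-H. Hou, V. Borkar and P. R. Kumar, ``A theory of QoS for wireless,'' in \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{Singh} R. Singh and P. R. Kumar, ``Throughput optimal decentralized scheduling of multihop networks with end-to-end deadline constraints: Unreliable links,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{Talak} R. Talak and E. Modiano, ``Age-delay tradeoffs in queueing systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{Kelly} F. P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{Sevcik} K. C. Sevcik and I. Mitrani, ``The distribution of queuing network states at input and output instants,'' \emph{J. ACM}, vol. 28, 1981.
\bibitem{LastPenrose} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.
\bibitem{Hassin} R. Hassin, ``Approximation schemes for the restricted shortest path problem,'' \emph{Math. Oper. Res.}, vol. 17, 1992.
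\end{thebibliography}

\appendices

\section{Two Lemmas on FCFS Networks}\label{app:tools}
Consider random routing with all $\rho_i\le1/2$. Routes with $f_P=0$ are ignored. The state $\eta$ lists, for each server, the routes of the packets there in order of arrival. It is an ergodic Markov chain with stationary law \cite[Sec.~3.1]{Kelly}
\begin{equation}\label{eq:pi}
\pi(\eta)=\prod_i\Bigl[(1-\rho_i)\prod_{k\text{ at }i}\frac{f_{P(k)}}{\mu_i}\Bigr],
\end{equation}
where $P(k)$ is the route of packet $k$. So the queues are independent, their lengths are geometric, and the routes within a queue are i.i.d. The mean number of route $P$ packets at a server $i\in P$ is $f_P/(\mu_i-\lambda_i)\le2f_P/\mu_i$. Given the state, all remaining requirements are independent exponentials.

By \eqref{eq:pi}, a route $P$ packet leaves server $i$, with the other packets in state $\eta$, at stationary rate $\pi(\eta)f_P$. The same rate holds for the generation of such a packet. This is the arrival theorem: on entering or leaving any server, a packet sees the others distributed as $\pi$. Let $K_i(\eta,\cdot)$ be the law of the others when a packet leaves $i$, given that it entered $i$ with the others in state $\eta$. The arrival theorem and the strong Markov property give
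\begin{equation}\label{eq:kernel}
\pi K_i=\pi .
\end{equation}
Also, if $\eta$ has law $\pi$, the stay of the packet at $i$ is exponential with rate $\mu_i-\lambda_i\ge\mu_i/2$.

Let the network be stationary and fix $y>0$. Consider a packet that is present at time $0$ or is generated in $(0,y]$. We say that it \emph{threatens} server $i$ if $i$ is on its remaining route, including its current server, and its remaining requirements before $i$ add up to at most $y$. Here ``remaining'' refers to time $0$ or to its generation, whichever is later. Only a packet that threatens $i$ can be at $i$ during $[0,y]$.

\begin{lemma}\label{lem:threat}
The mean number $\nu_i$ of packets that threaten $i$ is at most $2\rho_i+3\lambda_iy$.
\end{lemma}
\begin{IEEEproof}
Packets generated in $(0,y]$ contribute at most $\lambda_iy$, and packets initially at $i$ contribute at most $2\rho_i$. For the rest, fix $P\ni i$ and label the servers that precede $i$ on $P$ as $1,\dots,d$. Let $S_j$ be independent exponentials with rates $\mu_j$, and put $V_j=S_j+\dots+S_d$ and $V_{d+1}=0$. Since $\E\min(S_j,v)=\Pb(S_j\le v)/\mu_j$ for $v\ge0$, conditioning on $V_{j+1}$ gives
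\[
\Pb(V_j\le y)/\mu_j=\E\min(V_j,y)-\E\min(V_{j+1},y).
\]
The sum over $j$ telescopes. So the route $P$ packets initially at these servers contribute at most $\sum_j(2f_P/\mu_j)\Pb(V_j\le y)\le2f_Py$. Summing over $P$ completes the proof.
\end{IEEEproof}

The arrival theorem does not apply to a packet conditioned on having short requirements. The next lemma is a substitute. Insert an extra packet with route $P$ into the stationary network at a fixed time. At the servers of a set $\cC$ its requirements are fixed numbers, and elsewhere they are the usual exponentials. The packet becomes \emph{obstructed} the first time that it is at a server of $\cC$ together with another packet. For $i\in P\setminus\cC$, let $T_i$ be its stay at $i$ if it reaches $i$ unobstructed, and let $T_i=0$ otherwise.

\begin{lemma}\label{lem:tag}
For all $u\ge0$, $\Pb(T_i>u)\le e^{-\mu_iu/2}$.
\end{lemma}
\begin{IEEEproof}
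Let $\gamma_j(\eta)$ be the probability that the packet passes its first $j$ servers unobstructed and then leaves the others in state $\eta$. We show by induction that $\gamma_j\le\pi$. Initially $\gamma_0=\pi$. If the next server $k$ is outside $\cC$, then $\gamma_{j+1}=\gamma_jK_k\le\pi$ by \eqref{eq:kernel}. Suppose instead that $k\in\cC$, with fixed requirement $v$. Unless the packet is obstructed, it stays for exactly $v$, and the others move as they would in its absence. Hence $\gamma_{j+1}\le\gamma_jR_v\le\pi$, where $R_v$ is the transition kernel of the network over time $v$.

It follows that $\Pb(T_i>u)$ is at most the corresponding probability for a packet that enters $i$ seeing $\pi$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:kelly}}\label{app:prop}
Rescale time so that $x=1$. Let $\Delta$ be the stationary AoI, computed from the packets on routes in $\cQ$. We show that, for all $t$ above an absolute constant,
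\begin{equation}\label{eq:tail}
\Pb(\Delta>t)=O(t^{-4/3}\ln^2t).
\end{equation}
All constants in $O(\cdot)$ are absolute. Then $\E\Delta\le C$, and by ergodicity the time average of the stationary AoI converges to $\E\Delta$ in $L^1$. This convergence persists after conditioning on an empty network at time $0$, an event of positive probability. Resetting $\Delta(0)$ to zero can only lower the AoI. Hence \eqref{eq:tail} implies the proposition.

We use two facts about a Poisson process $\xi$ with intensity measure $\Lambda$ \cite[Chs.~4 and~18]{LastPenrose}. The Mecke formula states that, for $F\ge0$,
\[
\E\sum_{z\in\xi}F(z,\xi)=\int\E F(z,\xi+\delta_z)\,\Lambda(dz).
\]
The Poincar\'e inequality states that, for bounded $F$,
\[
\operatorname{Var}F(\xi)\le\int\E\bigl(F(\xi+\delta_z)-F(\xi)\bigr)^2\Lambda(dz).
\]

\emph{Step 1: Weights.}
For $P\in\cQ$, let $w_P$ be $f_Pq_P$ normalized to have sum one. By assumption, $w_P\le32f_Pq_P$. Let $w_i$ be the total weight of the routes in $\cQ$ through server $i$. A slow server adds $1/m$ to the length, so a route in $\cQ$ has at most $9m$ slow servers. Also $q_P\le q_i\le3\mu_i/m$ for slow $i\in P$, and $\lambda_i\le\mu_i/(2m^2)$. Therefore
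\begin{equation}\label{eq:weights}
\sum_{i\text{ slow}}w_i\le9m,\qquad w_i\le\frac{48\mu_i^2}{m^3}\quad(i\text{ slow}).
\end{equation}

\emph{Step 2: Choice of a scale.}
For $\sigma\in[t^{2/3},t^{5/6}]$, let $\cC=\{i:\mu_i\le m/\sigma\}$. We call these servers \emph{critical}. They are slow, and by \eqref{eq:weights},
\begin{equation}\label{eq:spread}
w_i\le\bar w:=\frac{48}{m\sigma^2}\qquad(i\in\cC).
\end{equation}
If $\ln\sigma$ is chosen uniformly from its range, then for each $i$ the mean of $\mu_i\sigma\mathbf 1\{i\in\cC\}$ is at most
\[
\frac6{\ln t}\int_0^{m/\mu_i}\mu_i\,d\sigma=\frac{6m}{\ln t}.
\]
So we can fix a $\sigma$ with $\sum_{i\in\cC}w_i\mu_i\sigma\le54m^2/\ln t$. Put $y=73\sigma\ln t$. Lemma~\ref{lem:threat} gives $\nu_i\le(1+\frac32\mu_iy)/m^2$, and hence
\begin{equation}\label{eq:mass}
\sum_{i\in\cC}w_i\nu_i\le9+\tfrac32\cdot73\cdot54\le6000 .
\end{equation}
Both $m$ and $\ln t$ have cancelled. Put $\kappa=e^{-6000}$ and $b=(128/\kappa)\ln t$. For $t$ above an absolute constant,
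\begin{equation}\label{eq:horizon}
b+27+72\sigma\ln t\le y\le t .
\end{equation}

\emph{Step 3: Candidates.}
The packets of a route $P\in\cQ$ whose requirements at all its critical servers are at most $3/m$ are generated at rate at least $f_Pq_P\ge w_P/32$. Thin those generated in $(0,b]$ by independent coins to rate exactly $w_P/32$, and call the retained ones \emph{candidates}. This labelling is only for the analysis. The candidates form a Poisson process, independent of the initial packets and of the other generated packets. Their mean number is $b/32=O(\ln t)$.

\emph{Step 4: Some candidate has a clear route.}
Call $P\in\cQ$ \emph{clear} if no non-candidate threatens a critical server of $P$. Let $U$ be the total weight of the clear routes. The generating function of a geometric queue length satisfies
\[
\frac{1-\rho}{1-\rho z}=\exp\Bigl(\sum_{k\ge1}\frac{\rho^k}k(z^k-1)\Bigr).
\]
So the initial content of server $i$, ignoring order, is distributed as a Poisson collection of groups. Groups of size $k$ have intensity $\rho_i^k/k$, and their members have i.i.d.\ routes and remaining requirements. Regard each non-candidate generated in $(0,y]$ as a group of size one. Then $U$ is a function of a Poisson process of groups.

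The mean number of groups that threaten a critical server of $P$ is at most $\sum_{i\in P\cap\cC}\nu_i$. By Jensen's inequality and \eqref{eq:mass},
\[
\E U\ge\sum_{P\in\cQ}w_P\exp\Bigl(-\sum_{i\in P\cap\cC}\nu_i\Bigr)\ge\kappa .
\]

To bound the variance, let $Z$ be the sum of $w_i$ over the critical servers that a given packet threatens. Fix its remaining route, which need not belong to a route in $\cQ$, and let $i_1,i_2,\dots$ be the critical servers on it in order. Let $I_j$ indicate that it threatens $i_j$. Let $J_j$ be the number of $l>j$ for which its requirements at $i_j,\dots,i_{l-1}$ add up to at most $y$. Then $\sum_{l\ge j}I_l\le1+J_j$, and so
\[
Z^2\le2\bar w\sum_jw_{i_j}I_j(1+J_j).
\]
The variables $I_j$ and $J_j$ depend on disjoint sets of requirements. Critical servers have speed at most $m/\sigma$, so $J_j$ is stochastically dominated by a Poisson variable with mean $ym/\sigma=73m\ln t$. By \eqref{eq:spread},
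\[
\E Z^2\le2\bar w(1+73m\ln t)\,\E Z=O(\sigma^{-2}\ln t)\,\E Z .
\]
Sum this over all packets present at time $0$ or generated in $(0,y]$. By \eqref{eq:mass}, $\E\sum Z^2=O(\sigma^{-2}\ln t)$. Leaving out the candidates only lowers this sum.

Adding a group of size $k$ changes $U$ by at most $Z_1+\dots+Z_k$, whose second moment is at most $k^2\E Z_1^2$. Moreover, $\sum_kk^2\rho_i^k/k=\rho_i/(1-\rho_i)^2$ is at most twice the mean queue length at $i$. The Poincar\'e inequality therefore gives
\[
\operatorname{Var}U\le2\,\E\sum Z^2=O(\sigma^{-2}\ln t).
\]
By Chebyshev's inequality, $\Pb(U<\kappa/2)=O(\sigma^{-2}\ln t)$. Given the non-candidates, the number of candidates with clear routes is Poisson with mean $Ub/32$. This mean is at least $2\ln t$ when $U\ge\kappa/2$. So some candidate has a clear route, except with probability $O(\sigma^{-2}\ln t)+t^{-2}$.

\emph{Step 5: Candidates do not share critical servers.}
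By \eqref{eq:weights} and \eqref{eq:spread}, the mean number of pairs of candidates whose routes share a critical server is at most
\[
\Bigl(\frac b{32}\Bigr)^2\sum_{i\in\cC}w_i^2\le\Bigl(\frac b{32}\Bigr)^2 9m\bar w=O(\sigma^{-2}\ln^2t).
\]

\emph{Step 6: Delay at the other servers.}
For a candidate with route $P$, let $T=\sum_{i\in P\setminus\cC}T_i$, with $T_i$ as in Lemma~\ref{lem:tag}. By the Mecke formula, we may treat the candidate as a packet inserted into the stationary network, and then condition on its requirements at the critical servers. Lemma~\ref{lem:tag} gives $\E e^{\mu_iT_i/4}\le2$.

For $i\notin\cC$ we have $1/\mu_i\le\sigma\min(1/\mu_i,1/m)$. So the numbers $\alpha_i=1/(9\sigma\mu_i)$, $i\in P\setminus\cC$, add up to at most one. By convexity, with no need for independence,
\[
\E e^{T/(36\sigma)}=\E\exp\Bigl(\sum_i\alpha_i\frac{\mu_iT_i}4\Bigr)\le2 .
\]
Hence the mean number of candidates with $T>72\sigma\ln t$ is at most $(b/32)\cdot2t^{-2}$.

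\emph{Step 7: Conclusion.}
Recall that $\sigma\ge t^{2/3}$. By Steps 4--6, except with probability $O(t^{-4/3}\ln^2t)$, there is a candidate with $T\le72\sigma\ln t$ whose critical servers hold no other packet during $[0,y]$. It is generated by time $b$, and its requirements at these servers add up to at most $9m\cdot3/m=27$. By \eqref{eq:horizon}, it is either obstructed or delivered by time $y$. Obstruction by time $y$ is impossible, so it is delivered. The AoI at time $y$ is then at most $y\le t$. By stationarity, this proves \eqref{eq:tail}. \hfill$\blacksquare$

\section{The Algorithm in Theorem~\ref{thm:alg}}\label{app:alg}
Since $\Phi\le\sum_i\mu_i$, we have $x^*\ge1/\sum_i\mu_i$. Sending flow $\mu_{\min}=\min_i\mu_i$ on one route and using Markov's inequality gives $x^*\le2n/\mu_{\min}$. Let $x$ range over the powers of two in $[1/\sum_i\mu_i,\,4n/\mu_{\min}]$, and let $m$ range over $1,\dots,n$. There are polynomially many pairs $(x,m)$, and one value of $x$ lies in $[x^*,2x^*]$.

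For each pair, round $\min(1/\mu_i,x/m)$ up to $a_ix/n$ and round $q_i$ down to $(1+1/n)^{-b_i}$, with integers $a_i\ge1$ and $b_i\ge0$. Form a graph with vertices $(v,a,b)$, where $v$ is an original vertex, $0\le a\le9n$ and $0\le b\le\sum_ib_i$. An original arc $i$ from $v$ to $v'$ has a copy from $(v,a,b)$ to $(v',a+a_i,b+b_i)$ whenever both vertices exist. This graph is acyclic and has polynomial size.

Now solve the following linear program. Flow is sent from $(\text{source},0,0)$ to the vertices $(\text{collector},a,b)$, where each unit earns the reward $(1+1/n)^{-b}$. The total flow on the copies of arc $i$ is at most $\mu_i$, and the total reward is maximized. Accept the pair $(x,m)$ if the optimum is at least $m^2/(16x)$.

A simple path of length at most $8x$ has $\sum_{i\in P}a_i\le9n$ and reward at least $q_P/e$. Also $m(P)\le n$ and $2e^2<16$. By Lemma~\ref{lem:reduce}, every $x\ge x^*$ in our range is therefore accepted with some $m$. So the least accepted $x$ is at most $2x^*$.

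Take an accepted pair with this $x$, and decompose its optimal flow into polynomially many paths. Project them to walks in the original graph and delete all cycles. Deletion does not increase loads or lengths, and does not decrease gains. We obtain a feasible flow $g$ on routes of length at most $9x$, with $\sum_Pg_Pq_P\ge m^2/(16x)$. Proposition~\ref{prop:kelly} applies to $f=g/(2m^2)$ and gives $\bar\Delta\le Cx\le2Cx^*$. \hfill$\blacksquare$

\end{document}
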